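# Limits of Cholesky covariance estimation for longitudinal single-index quantile models

Claude

*Autonomous unpublished manuscript*

**Abstract** Efficient quantile regression for longitudinal data weights the residual signs by their within-subject covariance matrix. For single-index models, Lv and Guo (2019) state that a correct modified Cholesky model yields a root-$n$ consistent estimator of this matrix. We determine when that rate can be achieved from the observed data. We consider two visits per subject, bounded covariates with regular densities, a link with $d\ge2$ derivatives, and errors whose law may depend on the covariates. The answer depends on the smoothness $\alpha\in[1,2]$ of the joint error distribution function at the origin, for which the usual marginal conditions guarantee only $\alpha=1$. Firstly, if $\alpha<1+1/(2d)$, then for every such covariate distribution, every estimator fails to be root-$n$ consistent at some fixed law with a correct Cholesky model. Secondly, the worst-case error over covariate and error distributions is at least of order
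$$n^{-1/2}+n^{-\alpha d/(2d+1)}(\log n)^{-\alpha(d+1)/(2d+1)}.$$
Thirdly, we construct an estimator attaining this order when the class parameters are known. The root-$n$ rate is therefore attainable exactly when $\alpha\ge1+1/(2d)$.

**Keywords** Longitudinal data · Minimax lower bound · Modified Cholesky decomposition · Quantile regression · Single-index models

## 1 Introduction

Repeated measurements on one subject are usually correlated. Generalized estimating equations (Liang and Zeger 1986) exploit this through a working covariance matrix, and Jung (1996) carried the idea to median regression. To avoid guessing the working matrix, one can estimate its modified Cholesky factors by regression, as in Ye and Pan (2006) and Zhang and Leng (2012). Lv and Guo (2019) applied this approach to the quantile scores of a longitudinal single-index model. Their Theorem 3 states that the estimated covariance matrix has error $O_p(n^{-1/2})$ when the Cholesky model is correct. Their estimating equations for the Cholesky parameters are written in terms of the true errors. These errors are unobserved, and recovering their signs requires a nonparametric estimate of the link.

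The closest results on this difficulty come from copula estimation, because the covariance of two quantile scores is a centered value of the conditional copula. Gijbels et al. (2015) studied copula estimation after adjusting the margins for a covariate. Portier and Segers (2018) proved a root-$n$ rate with nonparametric margins, for a twice differentiable copula that does not depend on the covariate. Neumeyer and Omelka (2023) also use second derivatives of the copula when the margins are estimated at a slower than root-$n$ rate. These conditions are sufficient. We know of no earlier result showing that any smoothness of the copula is necessary.

We find the exact amount of smoothness needed for the score covariance, in a model with two visits, bounded covariates and possibly covariate-dependent errors. Firstly, below the threshold $\alpha=1+1/(2d)$, every estimator fails to be root-$n$ consistent at some fixed law, whichever regular design is used. In particular, no estimator computed from the data satisfies Theorem 3 of Lv and Guo (2019) under its stated conditions. Secondly, we identify the best uniform rate that can replace it, including the logarithmic factor. Thirdly, we recover the root-$n$ rate at and above the threshold, which is at most $5/4$. This requires neither second derivatives of the copula nor smooth dependence of the error law on the covariates.

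Several tools are borrowed. Moment matching and unbiased estimation of approximating functions come from work on nonsmooth functionals by Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020). Hiding a second-moment parameter behind an unknown regression function is familiar from variance estimation (Wang et al. 2008), where flat-topped perturbations are also used (Shen et al. 2020). Stacking perturbations to obtain one fixed law follows Ritov and Bickel (1990). The ingredient specific to our problem is a finely corrugated joint distribution function. It turns an undetectable displacement of the link into a change of the score covariance, by the same amount at every covariate value.

Section 2 describes the model. Section 3 gives the lower bounds, and Sect. 4 gives the matching estimator. The conditions and all proofs are collected in the Appendix.

## 2 The model and its within-subject covariance matrix

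### 2.1 The Cholesky parameters

Fix $\tau\in(0,1)$ and integers $p,d\ge2$. We observe $n$ independent copies of $(X_1,Y_1,X_2,Y_2)$, where
$$Y_j=g_0(X_j^T\beta_0)+\varepsilon_j,\qquad P(\varepsilon_j<0\mid X)=\tau,\qquad j=1,2.$$
Here $X=(X_1,X_2)$, $X_j\in\mathbb R^p$, $\|\beta_0\|=1$, and the unknown link $g_0$ has $d$ continuous derivatives. We call the law of $X$ the *design* and write $q(x)=g_0(x^T\beta_0)$.

Let $\psi_\tau(u)=I(u<0)-\tau$ and $v_\tau=\tau(1-\tau)$. We assume that
$$\operatorname{Cov}\{(\psi_\tau(\varepsilon_1),\psi_\tau(\varepsilon_2))^T\mid X\}=\Sigma_\tau=\begin{pmatrix}v_\tau&\theta\\ \theta&v_\tau\end{pmatrix}\tag{1}$$
does not depend on $X$. The moving average coefficient in its modified Cholesky decomposition is $\theta/v_\tau$. The innovation variances are $v_\tau$ and $v_\tau-\theta^2/v_\tau$.

With common visit times $t_1\ne t_2$, model (5) of Lv and Guo (2019) is therefore exactly correct, with $w_{i21}=1$ and $z_{ij}=(1,t_j)^T$. Estimating $\Sigma_\tau$, or the moving average coefficient, is equivalent to estimating $\theta$.

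### 2.2 Smoothness of the joint error distribution

Let $H(s_1,s_2\mid X)$ be the conditional distribution function of the errors, so that $H(0,0\mid X)=\tau^2+\theta$. For $\alpha\in[1,2]$, we assume
$$|H(s_1,s_2\mid X)-H(0,0\mid X)-a_1(X)s_1-a_2(X)s_2|\le K(|s_1|+|s_2|)^\alpha\tag{2}$$
for some $a_j(X)\in[0,K]$. If the marginal densities are bounded by $K$, then (2) holds automatically with $\alpha=1$ and $a_j=0$.

Smooth margins give nothing more. For example, let $\tau=1/2$, let $f$ be the standard normal density, and let the errors have density $\{1+4\theta\operatorname{sgn}(y_1y_2)\}f(y_1)f(y_2)$ with $0<\theta<1/4$. Both margins are normal, but
$$E\{\psi_\tau(\varepsilon_1-s_1)\psi_\tau(\varepsilon_2-s_2)\}=\theta-2\theta f(0)(|s_1|+|s_2|)+O(s_1^2+s_2^2).$$
Positive and negative errors in the fitted link thus bias the residual covariance in the same direction. The question is whether a better estimator can remove such a bias.

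Let $\mathcal P_\alpha$ be the class of laws satisfying (A1)–(A5) in the Appendix. Besides (1) and (2), these conditions require bounded covariates with regular densities, a nonconstant link in a $C^d$ ball, regular marginal error densities and a nonsingular $\Sigma_\tau$. Define
$$\alpha^*=1+\frac1{2d},\qquad r_n=n^{-1/2}+\left\{\frac1{\log n}\left(\frac{\log n}{n}\right)^{d/(2d+1)}\right\}^{\alpha}.$$

## 3 Lower bounds for the covariance parameter

Estimators may be randomized. The lower bounds hold even if $\beta_0$ and the design are known.

**Theorem 1** *Let $1\le\alpha<\alpha^*$, fix any design satisfying (A1), and put*
$$\underline r_n=n^{-2\alpha d/(2\alpha d+2d+1)}(\log n)^{-\alpha}.$$
*For any estimators $\hat\theta_n$ and any positive sequence $o_n\to0$, there is a law $P\in\mathcal P_\alpha$ with this design, not depending on $n$, such that*
$$\limsup_{n\to\infty}P\big(|\hat\theta_n-\theta|\ge o_n\underline r_n\big)\ge1/2 .$$
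*Since $\sqrt n\,\underline r_n\to\infty$, no estimator is root-$n$ consistent at all laws in $\mathcal P_\alpha$ with this design.*

For a sharper bound, let $X_1$ have density proportional to
$$(9-\|x\|^2)^{-1/2}I(\|x\|<3),\tag{3}$$
and let $\Pi_0$ be the crossover design $X_2=-X_1$.

**Theorem 2** *(i) For $1\le\alpha\le2$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{P}P\big(|\hat\theta_n-\theta|\ge c\,r_n\big)\ge1/4,$$
*where the supremum is over the laws in $\mathcal P_\alpha$ with design $\Pi_0$.*

*(ii) For $1\le\alpha<\alpha^*$ and the design $\Pi_0$, Theorem 1 holds with $r_n$ in place of $\underline r_n$.*

**Corollary 1** *Let $p=2$ and let $X_1$ have density (3). Let $X_2$ be an independent copy of $X_1$, or $X_2=X_1$, or $X_2=-X_1$. For any estimators $\hat\Sigma_n$, there is a fixed law satisfying conditions (C1), (C2), (C4), (C5) and model (5) of Lv and Guo (2019) under which $\|\hat\Sigma_n-\Sigma_\tau\|$ is not $O_p(n^{-1/2})$.*

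**Remark 1** The remaining conditions (C3), (C6) and (C7) of that paper concern only knots, kernels and bandwidths. Covariates that are independent across visits occur in its simulations, and time-invariant covariates occur in its data analysis. Corollary 1 covers both kinds of design. It concerns the covariance matrix only and makes no claim about the limit distribution of the index estimator.

**Remark 2** In the laws we construct, the errors have smooth conditional margins and a bounded, continuous conditional joint density. This density depends on $X$, as quantile regression permits. The lower bounds do not cover the smaller models in which the errors, or their whole copula, are independent of $X$. For $\alpha<\alpha^*$ and a given design other than $\Pi_0$, we do not close the gap between $\underline r_n$ and $r_n$.

## 4 An estimation procedure attaining the lower bound

The procedure is designed to establish attainability. It uses $\alpha$, $d$ and $K$, and we do not claim that it is computationally efficient. Split the subjects into seven blocks of size $N=\lfloor n/7\rfloor$. In blocks 1–6, only the first visit $O=(X_1,Y_1)$ is used.

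### 4.1 Preliminary estimation of the quantile function

Let $\delta=n^{-d/(2d+1)}$. Take a minimal $\delta$-net, in the supremum norm on $\|x\|\le3$, of the functions $g(x^T\beta)$ with $\|\beta\|=1$ and $\|g\|_{C^d}\le K$. The net is taken inside this class. Let $\hat q(x)=\hat g(x^T\hat\beta)$ minimize the quantile loss on block 1 over the net.

Write $u=x^T\hat\beta$, and let $x_\perp\in\mathbb R^{p-1}$ be orthonormal coordinates perpendicular to $\hat\beta$. For $h$ a power of $1/2$, cut
$$\mathcal D=\{x:|u|\le1,\ \|x_\perp\|\le1\}$$
into cells of width $h$ in $u$. Let $\mathcal C_h(x)$ be the cell containing $x$. On a cell with midpoint $\bar u$, set
$$\mathbf e(x)=\big(1,(u-\bar u)/h,\dots,\{(u-\bar u)/h\}^{d-1},x_\perp^T\big)^T .$$
For this cell, let $\hat G$ be the average over block 2 of
$$\frac{n^{1/4}}{2h}\,I\{X_1\in\mathcal C_h(x),\ |Y_1-\hat q(X_1)|\le n^{-1/4}\}\,\mathbf e(X_1)\mathbf e(X_1)^T .$$
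The contribution of one observation to a local Newton step is
$$Z_h(x;O)=-h^{-1}\mathbf e(x)^T\hat G^{-1}\mathbf e(X_1)\,I\{X_1\in\mathcal C_h(x)\}\,\psi_\tau\{Y_1-\hat q(X_1)\}.$$

### 4.2 The algorithm

Put $h_*=n^{-1/4}$. Put $h_0=n^{-1/(2d+1)}$ if $\alpha\ge\alpha^*$, and $h_0=(\log n/n)^{1/(2d+1)}$ otherwise. Round both down to powers of $1/2$, and set $M=h_0^d$.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Define a smooth step $\Psi$ by
$$\Psi(-\infty)=0,\qquad \Psi'(t)=\frac1{2\pi}\int\chi(\omega)e^{\mathrm i\omega t}\,d\omega .$$

**Step 1** Let $\tilde q$ be $\hat q$ plus the average of $Z_{h_0}$ over block 3. Let $\bar q$ be $\hat q$ plus the average of $Z_{h_*}$ over block 4.

**Step 2** Construct two estimates $\xi_1,\xi_2$ of $I\{y<q(x)\}$. If $\alpha\ge\alpha^*$, both are $I\{y<\tilde q(x)\}$.

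If $\alpha<\alpha^*$, take a large constant $C_0$ and a small constant $\kappa\in(0,1)$. Set $L=\kappa\log n$ and $b=M/L$. Let $J$ be the least nonnegative integer with $2^J\ge L^{3/4}$. For $0\le l\le J$, put $h_l=2^{-l}h_0$ and $L_l=\lceil C_02^{-l}L\rceil$. Put $W_0=Z_{h_0}$ and $W_l=Z_{h_l}-Z_{h_{l-1}}$ for $l\ge1$.

For $j=1,2$, use an independent Poisson$(N/2)$ number of subjects $O_i$ from block $4+j$. Define coefficients $U_{j,k}(x)$, indexed by $k=(k_0,\dots,k_J)$, through the power series
$$\sum_kU_{j,k}(x)z^k=e^{z_0\{\hat q(x)-\tilde q(x)\}}\prod_i\Big\{1+\frac2N\sum_{l=0}^Jz_lW_l(x;O_i)\Big\}.\tag{4}$$
In the *window* $|y-\tilde q(x)|\le C_0M$, set
$$\xi_j(x,y)=\sum_{k:\,k_l\le L_l\ \forall l}b^{-|k|}\,\Psi^{(|k|)}\Big(\frac{\tilde q(x)-y}{b}\Big)U_{j,k}(x),\qquad |k|=\sum_lk_l .$$
Outside the window, set $\xi_j(x,y)=I\{y<\tilde q(x)\}$.

**Step 3** Define the center of $\xi_j$ and a difference quotient by
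$$\check q_j(x)=\tilde q(x)+\int\big[\xi_j(x,y)-I\{y<\tilde q(x)\}\big]dy,$$
$$D_j=M^{-1}I\{0\le Y_j-\tilde q(X_j)<M\}\,I\{Y_{3-j}<\tilde q(X_{3-j})\}.$$

**Step 4** Let $\mathcal E=\{\|X_1\|\le1,\|X_2\|\le1\}$. Let $\hat p$ be its frequency in block 7, and let $T$ be the average over block 7 of
$$I(\mathcal E)\Big[\xi_1(X_1,Y_1)\xi_2(X_2,Y_2)+\sum_{j=1}^2D_j\{\bar q(X_j)-\check q_j(X_j)\}\Big].\tag{5}$$
Define $\hat\theta$ as $T/\hat p-\tau^2$, truncated to $|\hat\theta|\le v_\tau-1/K$. If any step is undefined, set $\hat\theta=0$.

### 4.3 Asymptotic properties

**Theorem 3** *Let $1\le\alpha\le2$. If $C_0$ is large enough and then $\kappa$ is small enough, depending only on $\tau,p,d,\alpha,K$, then*
$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\alpha}P\big(|\hat\theta-\theta|>Cr_n\big)=0 .$$
*The same rate holds for the resulting positive definite estimator of $\Sigma_\tau$ and for its Cholesky parameters.*

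Since $r_n\asymp n^{-1/2}$ exactly when $\alpha\ge\alpha^*$, Theorems 1–3 give the following conclusion.

**Corollary 2** *The minimax rate in probability for $\Sigma_\tau$ over $\mathcal P_\alpha$ is $r_n$. For each design satisfying (A1), an estimator that is root-$n$ consistent at every law in $\mathcal P_\alpha$ with that design exists if and only if $\alpha\ge1+1/(2d)$.*

For a twice differentiable link and $\alpha=1$, the minimax rate is $n^{-2/5}(\log n)^{-3/5}$. The single number $\theta$ is then, up to a logarithm, as hard to estimate as a twice differentiable regression function.

## Appendix

Constants $C$, and those implicit in $O(\cdot)$ and $\lesssim$, depend only on $\tau,p,d,\alpha,K$ unless stated otherwise. They do not depend on $\kappa$. Inequalities are asserted for large $n$. The constant $K$ is fixed and at least a sufficiently large $K_0(\tau,p,d)$. We write $\|g\|_{C^d}=\max_{k\le d}\sup_{[-3,3]}|g^{(k)}|$.

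**(A1)** $\|X_j\|\le3$, and $X_j^T\beta$ has a density bounded by $K$ for each unit vector $\beta$ and $j=1,2$. The vector $X_1$ has a density lying in $[1/K,K]$ on $\|x\|\le2$. Also $P(\mathcal E)\ge1/K$.

**(A2)** $g_0\in C^d[-3,3]$, $\|g_0\|_{C^d}\le K$, and $|g_0'(u_0)|\ge1/K$ for some $|u_0|\le1$.

**(A3)** Given $X$, each $\varepsilon_j$ has $\tau$th quantile zero and a density $f_j(\cdot\mid X)$ with $f_j\le K$, $|f_j'|\le K$ and $f_j(0\mid X)\ge1/K$.

**(A4)** Equation (1) holds with $|\theta|\le v_\tau-1/K$.

**(A5)** Inequality (2) holds for all $s_1,s_2$.

### A.1 A family of laws

Fix a design satisfying (A1). In Sects. A.1 and A.2, $x=(x_1,x_2)$ and $u_j$ is the first coordinate of $x_j$. Put $\tau_0=\min(\tau,1-\tau)$ and $S(v)=\chi\{(v-\tau)/\tau_0\}$. Fix a distribution function $F_0$ with $F_0(0)=\tau$ and a positive $C^\infty$ density $f_0$, such that $f_0$ and $f_0'$ are bounded and $f_0'(0)>0$.

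A *pair* $(t,\phi)$ consists of $t\in C^d[-3,3]$ and measurable functions $\phi_1(x,v),\phi_2(x,v)$. Each $\phi_j$ is $C^1$ in $v\in[0,1]$ and vanishes at $v=0,1$. The pairs of finite norm form a Banach space under
$$\|(t,\phi)\|=\|t\|_{C^d}+\sum_j\sup_x\|\partial_v\phi_j(x,\cdot)\|_{\alpha-1},\qquad \|f\|_a=\sup|f|+\sup_{v\ne v'}\frac{|f(v)-f(v')|}{|v-v'|^a}.$$
Define
$$\Phi_x(v_1,v_2)=\prod_{j=1}^2\{v_j-t(u_j)S(v_j)\}+\phi_1(x,v_1)S(v_2)+S(v_1)\phi_2(x,v_2),$$
and let $c_x=\partial_1\partial_2\Phi_x$.

Choose $0<\eta_0\le\tau_0/8$ so small that two properties hold. First, $1/2\le c_x\le3/2$ whenever $\|(t,\phi)\|\le\eta_0$. Second, $f_0'\ge f_0'(0)/2$ on $F_0^{-1}[\tau-\eta_0,\tau+\eta_0]$. For pairs of norm at most $\eta_0$, $\Phi_x$ is then a distribution function on $[0,1]^2$. Given $X=x$, draw $(V_1,V_2)$ from it and set
$$Y_j=u_j+F_0^{-1}(V_j).\tag{6}$$
Observing $(X,Y)$ is equivalent to observing $(X,V)$.

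Call a pair *admissible with value $\theta$* if its norm is at most $\eta_0$ and
$$\sum_j\phi_j\{x,\tau+t(u_j)\}=\theta\quad\text{for all }x .$$
Call it *flat* if, for some $r>0$, every $\phi_j(x,\cdot)$ is constant within distance $r$ of $\tau+t(u_j)$.

**Lemma 1** *An admissible pair with value $\theta$ defines through (6) a law in $\mathcal P_\alpha$ with score covariance $\theta$. Its index is $\beta_0=(1,0,\dots,0)^T$ and its link is $g_0(u)=u+F_0^{-1}\{\tau+t(u)\}$. Moreover, $f_j'(0\mid X)\ge f_0'(0)/2$.*

*Proof* The $j$th margin of $\Phi_x$ is $v-t(u_j)S(v)$. Since $S=1$ near $\tau+t(u_j)$, this point is its $\tau$th quantile, which gives the stated link. At the two quantiles,
$$\Phi_x\{\tau+t(u_1),\tau+t(u_2)\}=\tau^2+\theta .$$
Also $|\theta|\le\eta_0\le v_\tau/4$, so (A4) holds. Condition (A2) follows from the chain rule, after decreasing $\eta_0$ so that $g_0'\ge1/2$.

Put $\gamma_j=F_0^{-1}\{\tau+t(u_j)\}$. Then
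$$f_j(s\mid x)=f_0(s+\gamma_j)\big[1-t(u_j)S'\{F_0(s+\gamma_j)\}\big].$$
The bracket equals one near $s=0$. This gives (A3) and the last assertion.

Finally, $H(s_1,s_2\mid x)=\Phi_x\{F_0(s_1+\gamma_1),F_0(s_2+\gamma_2)\}$. Its gradient is bounded and Hölder of order $\alpha-1$, uniformly in $x$. This gives (A5). □

### A.2 Proofs of the lower bounds

For $0<w\le h/8$ and $a\in\mathbb Z$, let $I_a=[(a+\frac14)h,(a+\frac54)h)$. Its *plateau* is $[(a+\frac14)h+w,(a+\frac54)h-w]$. Let $\pi_n$ be the probability that neither $u_1$ nor $u_2$ lies on a plateau.

**Lemma 2** *Let $(t^0,\phi^0)$ be flat and admissible with value $\theta^0$ and norm at most $\eta_0-\eta$, where $\eta>0$. Suppose that $w=w_n$ and $h=h_n$ satisfy $0<w\le h/8$, $h\to0$, $nh/\log n\to\infty$ and*
$$nhw^{2d}\le\log n,\qquad nw^{4d}\to0,\qquad n\pi_n(w^d/\log n)^{2\alpha}\to0.\tag{7}$$
*There is $c_\eta>0$ with the following property. For any estimators $\hat\theta_n$ and large $n$, some flat admissible pair within distance $\eta$ of $(t^0,\phi^0)$ has a law $P_n$ and a value $\theta_n$ satisfying*
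$$P_n\big\{|\hat\theta_n-\theta_n|\ge c_\eta(w^d/\log n)^\alpha\big\}\ge1/2-o(1).$$
*Furthermore, $\theta_n\to\theta^0$, and the one-subject law $P_n$ converges in total variation to that of $(t^0,\phi^0)$.*

*Proof* In this proof only, put
$$L=\lceil\log n\rceil,\qquad M=c_1w^d,\qquad b=M/L,\qquad A=2c_\eta(w^d/\log n)^\alpha,$$
where $c_1$ is small. Choose $C^\infty$ functions $0\le B_a\le1$ that vanish outside $I_a$, equal one on its plateau, and have $k$th derivative $O(w^{-k})$ for $k\le d$.

*Two priors.* Under hypothesis $\iota\in\{0,1\}$, draw independent variables $\zeta_a$ with
$$P(\zeta_a=kb)=2^{1-L}\binom Lk,\qquad 0\le k\le L,\quad k\equiv\iota\pmod 2 .$$
Since $\sum_k(-1)^k\binom Lkk^r=0$ for $r<L$, the two laws of $\zeta_a$ have the same moments of all orders below $L$.

Set $t=t^0+\sum_a\zeta_aB_a$. If some $u_j$ lies on a plateau, take the first such $j$ and add to $\phi_j^0(x,v)$ the comb
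$$A\sum_{1\le k\le L,\ k\text{ odd}}\chi\Big(\frac{v-\tau-t^0(u_j)}{b}-k\Big).\tag{8}$$
Otherwise, add $\iota AS(v)$ to $\phi_1^0(x,v)$. The comb depends on neither $\iota$ nor $\zeta$.

The perturbation has norm at most $C(c_1+A/b^\alpha)$. This is at most $\eta$ if first $c_1$ and then $c_\eta$ are small enough. Because $M\to0$ and the original pair is flat, $\phi_j^0\{x,\tau+t(u_j)\}=\phi_j^0\{x,\tau+t^0(u_j)\}$.

At $v=\tau+t(u_j)$, the comb equals $A$ if $\zeta_a/b$ is odd and zero if it is even. It is constant within distance $b/4$ of this point. Off the plateaus, the added term equals $\iota A$ near $\tau+t(u_1)$. Hence every pair drawn under hypothesis $\iota$ is flat and admissible, with value $\theta^0+\iota A$.

The $v$-derivative of (8) has $L^1$ norm $O(AL)$. The one-subject law is therefore within $O(M+AL)=o(1)$ of the original law in total variation.

*Separating the intervals.* Let $c_x^*\ge1/2$ be the density obtained from $(t^0,\phi^0)$ by adding only the comb. Write $\Delta_j=t(u_j)-t^0(u_j)$ and
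$$\lambda_j=-S'(v_j)\{1-t^0(u_{3-j})S'(v_{3-j})\}.$$
Then
$$c_x=c_x^*+\Delta_1\lambda_1+\Delta_2\lambda_2+\{\Delta_1\Delta_2+\iota A\,I(\text{no plateau})\}S'(v_1)S'(v_2).$$
Each term after $c_x^*$ integrates to zero. Deleting the last term changes the one-subject law by $O(M^4+\pi_nA^2)$ in squared Hellinger distance. By (7), it changes the $n$-subject laws, and hence their mixtures, by $o(1)$ in total variation.

The remaining density is $\frac12\sum_j(c_x^*+2\Delta_j\lambda_j)$. It can be generated by choosing a fair label $j$ for each subject and then sampling from the density $c_x^*+2\Delta_j\lambda_j$. Revealing the labels can only increase the total variation distance between the two mixtures.

Condition on the labels and covariates, whose law does not depend on $\iota$. Assign a subject to group $a$ if its labelled $u_j$ lies in $I_a$. Under either mixture, the groups are independent. There are $O(1/h)$ groups. By (A1) and the Chernoff bound, all group sizes are at most $2Knh$ with probability tending to one.

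*One group.* Given $\zeta_a$, the likelihood ratio of group $a$ with respect to $\prod_ic^*_{X_i}$ is $\prod_i(1+\zeta_aQ_i)$, where $Q_i=2B_a(u_j)\lambda_j/c_x^*$ is evaluated at subject $i$. Under the reference law, the $Q_i$ are independent, centered and bounded.

Expand the product. Terms belonging to different subsets of subjects are orthogonal, and those of degree below $L$ have the same prior mean under both hypotheses. The squared $L^2$ distance between the two mixed likelihood ratios is thus at most
$$\sum_{k\ge L}\frac{(CnhM^2)^k}{k!}\le\sum_{k\ge L}(eCc_1^2)^k\le2e^{-2L}$$
for small $c_1$. Each group contributes at most $1/n$ to the total variation distance. The sum is $O\{1/(nh)\}=o(1)$.

The two mixtures therefore have total variation distance $o(1)$, while their values of $\theta$ differ by $A$. Under one of them, $|\hat\theta_n-\theta|\ge A/2$ has probability at least $1/2-o(1)$. The same holds for some pair in the support of that prior. □

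**Proof of Theorem 1** Take
$$w=n^{-2/(2\alpha d+2d+1)},\qquad h=(nw^{2d})^{-1}.$$
Then $(w^d/\log n)^\alpha=\underline r_n$. The inequality $\alpha\ge1$ gives $h\to0$. The inequality $\alpha<\alpha^*$ gives $w/h=nw^{2d+1}\to0$, and hence $nw^{4d}\to0$. Also $nh=w^{-2d}$ grows polynomially.

By (A1), $\pi_n\lesssim w/h$, so
$$n\pi_n(w^d/\log n)^{2\alpha}\lesssim n^2w^{2\alpha d+2d+1}(\log n)^{-2\alpha}=(\log n)^{-2\alpha}.$$
Thus Lemma 2 applies.

Start from the zero pair, with law $P_{(0)}$, value $\theta_{(0)}=0$ and $n_0=1$. At stage $m\ge1$, apply Lemma 2 to the current pair with $\eta=2^{-m}\eta_0$. By taking $n_m>n_{m-1}$ large, we obtain a flat admissible pair whose law $P_{(m)}$ and value $\theta_{(m)}$ satisfy
$$P_{(m)}\big(|\hat\theta_{n_m}-\theta_{(m)}|\ge2o_{n_m}\underline r_{n_m}\big)\ge\tfrac12-\tfrac1m,$$
$$\mathrm{TV}(P_{(m)},P_{(m-1)})\le2^{-m}/n_{m-1},$$
$$|\theta_{(m)}-\theta_{(m-1)}|\le2^{-m}o_{n_k}\underline r_{n_k}\qquad(1\le k<m).$$

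The pairs converge in norm. The limit is admissible with value $\theta=\lim\theta_{(m)}$, since the functions converge uniformly and are equi-Lipschitz in $v$. By Lemma 1, its law $P$ belongs to $\mathcal P_\alpha$.

The densities $c_x$ also converge uniformly. Hence the $n_m$-subject laws of $P$ and $P_{(m)}$ are within $2^{-m}$ in total variation. In addition, $|\theta-\theta_{(m)}|\le o_{n_m}\underline r_{n_m}$. Therefore
$$P\big(|\hat\theta_{n_m}-\theta|\ge o_{n_m}\underline r_{n_m}\big)\ge\tfrac12-\tfrac1m-2^{-m}.$$
For the last assertion, take $o_n=(\sqrt n\,\underline r_n)^{-1/2}$. □

**Proof of Theorem 2** Under (3), each unit projection has density proportional to $(9-u^2)^{(p-2)/2}$ on $[-3,3]$. So $\Pi_0$ satisfies (A1).

Suppose that $\alpha<\alpha^*$. Take $h=(\log n/n)^{1/(2d+1)}$ and $w=h/8$. The point $u_1$ misses the plateaus exactly when $u_1/h\in(1/8,3/8)$ modulo one. The point $u_2=-u_1$ misses them exactly when $u_1/h\in(5/8,7/8)$ modulo one. Hence $\pi_n=0$, and (7) holds.

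Since $(w^d/\log n)^\alpha\asymp r_n$, Lemma 2 applied to the zero pair gives (i). The iteration in the proof of Theorem 1 gives (ii).

If $\alpha\ge\alpha^*$, then $r_n\asymp n^{-1/2}$. Compare the zero pair with the pair $t=0$, $\phi_1=\theta S$, $\phi_2=0$, where $\theta=c'n^{-1/2}$. Their one-subject chi-square divergence is $\theta^2(\int S'^2)^2$. For small $c'$, the $n$-subject total variation distance is at most $1/2$, and (i) follows. □

**Proof of Corollary 1** For $p=2$ and any unit $\beta$, the variable $X_j^T\beta$ is uniform on $[-3,3]$ and $E(X_j\mid X_j^T\beta=u)=u\beta$. This verifies (C1) and the design part of (C2). All three designs satisfy (A1). Lemma 1 supplies the rest of (C2), as well as (C4) and (C5). Model (5) holds by Sect. 2.1. Now apply Theorem 1, with $\alpha=1$, to the off-diagonal entry of $\hat\Sigma_n$. □

### A.3 Proof of the upper bound

Here $x\in\mathbb R^p$, and all probability statements are uniform over $\mathcal P_\alpha$. Given blocks 1 and 2, define $q_h(x)=\hat q(x)+EZ_h(x;O)$.

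**Lemma 3** *With probability tending to one, for all $x\in\mathcal D$ and all powers $h$ of $1/2$ in $[h_*,h_0]$,*
$$|Z_h(x;O)|\le Ch^{-1}I\{X_1\in\mathcal C_h(x)\},\qquad |q_h(x)-q(x)|\le C(h^d+n^{-1/2}).\tag{9}$$

*Proof* *The initial fit.* A ball of $C^d[-3,3]$ has supremum-norm entropy $O(\delta^{-1/d})$ at radius $\delta$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Discretizing $\beta$ adds $O(\log n)$. The net therefore has logarithmic size $O(n\delta^2)$.

For a net element $f$, let $\ell_f$ be its quantile loss minus that of $q$. Then $|\ell_f|\le|f-q|\le2K$. By (A3), $E\ell_f\asymp\|f-q\|_2^2$, where the norm refers to the law of $X_1$. Bernstein's inequality and a union bound show that, with probability tending to one, every empirical mean of $\ell_f$ is within $E\ell_f/2+C\delta^2$ of $E\ell_f$. Comparison with the net element nearest to $q$ gives
$$\|\Delta\|_2\lesssim\delta,\qquad \Delta=q-\hat q .$$

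Write $\beta_0=c\hat\beta+sv$, where $v$ is a unit vector perpendicular to $\hat\beta$ and $s\ge0$. The derivative of $\Delta$ along $v$ is $s\,g_0'(x^T\beta_0)$. On the ball with center $u_0\beta_0$ and radius $r=1/(2K^2)$, the factor $g_0'$ has constant sign and modulus at least $1/(2K)$. So
$$|\Delta(x+rv/2)-\Delta(x)|\ge rs/(4K)$$
on the concentric ball of radius $r/2$. Squaring, integrating and using (A1) gives $s\lesssim\delta$.

On $\mathcal D$, we consequently have $\Delta(x)=\gamma(u)+O(\delta)$, where $\gamma(u)=g_0(cu)-\hat g(u)$. The function $\gamma$ is $2K$-Lipschitz, and $\int_{-1}^1\gamma^2\lesssim\delta^2$. Hence
$$\sup_{\mathcal D}|\Delta|\lesssim\delta^{2/3}\le n^{-4/15}.$$

*The local step.* On a cell with midpoint $\bar u$,
$$q(x)=g_0(cu)+g_0'(c\bar u)\,s\,x^Tv+O(h\delta).$$
A Taylor expansion of $\gamma$ now gives $\Delta(x)=\mathbf e(x)^T\vartheta+O(h^d+h\delta)$ for some vector $\vartheta$. After rescaling the cell, the components of $\mathbf e$ are fixed linearly independent functions. Thus $\|\vartheta\|\lesssim n^{-4/15}$.

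For the same reason, (A1) and (A3) imply that
$$G=h^{-1}E\big[I\{X_1\in\mathcal C_h(x)\}f_1(0\mid X)\mathbf e(X_1)\mathbf e(X_1)^T\big]$$
has eigenvalues in $[1/C,C]$.

The bias of $\hat G$ for $G$ is $O(n^{-1/4})$. Its summands have size and variance $O(n^{1/4}/h)=O(n^{1/2})$. Bernstein's inequality, applied to the $O(n^{1/4})$ cells, gives
$$\|\hat G-G\|\lesssim n^{-1/4}\sqrt{\log n}$$
for all of them, with probability tending to one. This proves the first part of (9).

Finally, $-E[\psi_\tau\{Y_1-\hat q(X_1)\}\mid X]=f_1(0\mid X)\Delta(X_1)+O\{\Delta(X_1)^2\}$. Therefore
$$\begin{aligned}EZ_h(x;O)&=\mathbf e(x)^T\hat G^{-1}\{G\vartheta+O(h^d+h\delta+n^{-8/15})\}\\&=\Delta(x)+O\big(h^d+h\delta+n^{-31/60}\sqrt{\log n}\big).\end{aligned}$$
Since $h_0\delta=o(n^{-1/2})$, the second part follows. □

From now on, we condition on blocks 1 and 2 and work on the event constructed in Lemma 3. If $\alpha<\alpha^*$, Bernstein's inequality for the coefficient vectors of the $2/h_0$ cells gives, with probability tending to one,
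$$\sup_{\mathcal D}|\tilde q-q|\lesssim h_0^d+\sqrt{\log n/(nh_0)}\lesssim M.\tag{10}$$
We analyze (4) as if blocks 5 and 6 were unlimited. This matters only when a Poisson count exceeds $N$, which has exponentially small probability.

**Lemma 4** *Let $\alpha<\alpha^*$, and condition also on block 3, with (10) in force. For large $C_0$, the following hold for $x\in\mathcal D$ and $j=1,2$.*

*(i) $E\xi_j(x,y)^2\le e^{CL}$, and the restrictions of $\xi_j$ to different $h_0$-cells are independent.*

*(ii) There is a signed measure $\nu_x$ of total mass one such that, except at two values of $y$,*
$$E\xi_j(x,y)=\int I\{y<q(x)+s\}\,d\nu_x(s).$$
*It satisfies*
$$\int d|\nu_x|\lesssim1,\qquad \int|s|^\alpha d|\nu_x|\lesssim b^\alpha,\qquad E\check q_j(x)-q(x)=\int s\,d\nu_x=O(ML^{-3/2}).$$

*Proof* (i) Independence holds because the cells are nested and a Poisson sample has independent restrictions to disjoint sets.

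Put $\mu_0=q_{h_0}(x)-\tilde q(x)$ and $\mu_l=q_{h_l}(x)-q_{h_{l-1}}(x)$ for $l\ge1$. By (9) and (10),
$$|\mu_l|\le C_12^{-l}M,\qquad EW_l^2\lesssim2^l/h_0,$$
where $C_1$ does not depend on $C_0$. Fix $C_0\ge2eC_1+1$.

Let $\Gamma(z)$ denote (4), for complex $z$. The Poisson product formula gives
$$E\Gamma(z)=\exp\Big(\sum_lz_l\mu_l\Big),\qquad E|\Gamma(z)|^2=\exp\Big(2\operatorname{Re}\sum_lz_l\mu_l+\frac2NE\Big|\sum_lz_lW_l\Big|^2\Big).$$
By Cauchy's formula, $EU_{j,k}=\prod_l\mu_l^{k_l}/k_l!$.

On the torus $|z_l|=2^{-l}/b$, the last exponent is at most
$$C\{M/b+1/(nh_0b^2)\}\le C(L+L^2/\log n)\le CL .$$
Parseval's identity yields $\|U_{j,k}\|_2\le e^{CL}b^{|k|}\prod_l2^{lk_l}$. The function $\Psi$ and all its derivatives are bounded by one constant. Hence
$$\|\xi_j(x,y)\|_2\le e^{CL}\prod_{l=0}^J\sum_{r=0}^{L_l}2^{lr}\le e^{CL}\prod_{l=0}^J2^{(l+1)L_l}.$$
This proves (i), because $\sum_l(l+1)L_l\lesssim L+(J+1)^2\lesssim L$.

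(ii) In the window, $E\xi_j(x,y)=\Psi_x[\{\tilde q(x)-y\}/b]$, where
$$\Psi_x(t)=\Psi(t)+\frac1{2\pi}\int\chi(\omega)e^{\mathrm i\omega t}\,\frac{\prod_lT_l(\omega)-1}{\mathrm i\omega}\,d\omega,\qquad T_l(\omega)=\sum_{r=0}^{L_l}\frac{(\mathrm i\omega\mu_l/b)^r}{r!}.$$
Replacing each $T_l$ by $e^{\mathrm i\omega\mu_l/b}$ turns the right side into $\Psi(t+\sum_l\mu_l/b)$.

Since $L_l\ge2e|\mu_l|/b$, Taylor's theorem gives
$$|T_l(\omega)-e^{\mathrm i\omega\mu_l/b}|\le|\omega|2^{-L_l}\qquad(|\omega|\le1).$$
Also $L_l\ge L^{1/4}/2$ and $J=O(\log L)$. The two products therefore differ by $O(|\omega|L^{-4})$. It follows that $\Psi_x(t)-\Psi(t+\sum_l\mu_l/b)$ and its derivative are both $O(L^{-4})$, uniformly in $t$.

Put $\varrho=q_{h_J}(x)-q(x)$. By (9) and $d\ge2$,
$$|\varrho|\lesssim M2^{-Jd}+n^{-1/2}\lesssim ML^{-3/2}.$$
Let $\nu_x$ be minus the distributional derivative of $s\mapsto E\xi_j\{x,q(x)+s\}$. This function equals one below the window and zero above it. Hence $\nu_x$ has total mass one and gives the stated representation. The identity for $E\check q_j$ follows by integrating in $y$.

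The window has length $O(M)$, and inside it $\nu_x$ has density
$$b^{-1}\Psi'\{(\varrho-s)/b\}+O(b^{-1}L^{-4}).$$
The window contains $[\varrho-M,\varrho+M]$, where $M=Lb$, and $\Psi'$ decreases faster than any power. So the two endpoint atoms are $O(L^{-4})$. Consequently,
$$d\nu_x=b^{-1}\Psi'\{(\varrho-s)/b\}\,ds+d\nu_x',\qquad \int(1+s^2/M^2)\,d|\nu_x'|\lesssim L^{-3}.$$

The first term has bounded total variation. Its first moment is $\varrho$, because $\Psi'$ is even. Its absolute moment of order $\alpha$ is $O(b^\alpha)$. The remainder contributes $O(L^{-3})$, $O(ML^{-3})$ and $O(M^\alpha L^{-3})$, respectively, to these three quantities. □

**Proof of Theorem 3** *Replacing $\bar q$ by $q$.* Condition (A3) gives $E(D_j\mid X)\le K$ and $E(D_j^2\mid X)\le K/M$, whatever $\tilde q$ is.

Consider the contribution of $\bar q-q_{h_*}$ to $T$. Its mean over block 7 is an average over block 4 of independent centered variables. These variables are bounded, by (9) and because $X_j$ falls in a given cell with probability at most $Kh_*$. Its variance over block 7 has expectation $O\{n^{-1}M^{-1}(nh_*)^{-1}\}=O(n^{-1})$. The contribution is therefore $O_p(n^{-1/2})$.

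Also $|q_{h_*}-q|\lesssim n^{-1/2}$ on $\mathcal D$. Hence $T=T^\circ+O_p(n^{-1/2})$, where $T^\circ$ uses $q$ in place of $\bar q$ in (5).

On $\mathcal E$, put $\Lambda=M+\sum_j|\tilde q(X_j)-q(X_j)|$. Applying (2) at two points gives
$$E(D_j\mid X)=a_j(X)+O(\Lambda^\alpha/M).\tag{11}$$

*Case $\alpha\ge\alpha^*$.* Given block 3, inequality (2) yields
$$E(\xi_1\xi_2\mid X)=\tau^2+\theta+\sum_ja_j(X)\{\tilde q(X_j)-q(X_j)\}+O(\Lambda^\alpha).$$
By (11), the correction in (5) cancels the linear term. The conditional mean of $T^\circ$ is thus
$$P(\mathcal E)(\tau^2+\theta)+O\big[E\{I(\mathcal E)\Lambda^{\alpha+1}\}/M\big].$$
Its conditional variance is $O\big(n^{-1}[1+E\{I(\mathcal E)\Lambda^2\}/M]\big)$.

By (9), the fourth moment of $\tilde q(x)-q(x)$ over block 3 is at most
$$C\{M^4+(nh_0)^{-2}+(nh_0)^{-3}\}\lesssim M^4 .$$
Therefore $T^\circ-P(\mathcal E)(\tau^2+\theta)=O_p(M^\alpha+n^{-1/2})=O_p(n^{-1/2})$.

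*Case $\alpha<\alpha^*$.* Condition on block 3, with (10) in force, so that $\Lambda\asymp M$. The functions $\xi_1$ and $\xi_2$ are independent. By Lemma 4(ii) and (2),
$$E(\xi_1\xi_2\mid X)=\iint H(s_1,s_2\mid X)\,d\nu_{X_1}d\nu_{X_2}=\tau^2+\theta+\sum_ja_j(X)\int s\,d\nu_{X_j}+O(b^\alpha).$$
By (11), the correction cancels the linear term up to $O(M^\alpha L^{-3/2})$. This is $O(b^\alpha)$, since $\alpha<5/4$. Thus
$$ET^\circ=P(\mathcal E)(\tau^2+\theta)+O(b^\alpha).$$

Lemma 4(i) gives $\|\check q_j(x)-q(x)\|_2\le Me^{CL}$. So each summand of $T^\circ$ has second moment at most $e^{CL}$, and sampling block 7 contributes at most $e^{CL}/n$ to the variance.

It remains to bound the variance, over blocks 5 and 6, of the mean over block 7. Write $\bar\xi_j$ for the mean of $\xi_j$ over its own block. After centering, that mean is the integral over $\mathcal E$ of
$$(\xi_1-\bar\xi_1)\xi_2+\bar\xi_1(\xi_2-\bar\xi_2)-\sum_jD_j(\check q_j-E\check q_j)(X_j).$$
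Each of these four terms has a centered factor belonging to one visit $j$. Split its integral according to the $h_0$-cell containing $X_j$. By Lemma 4(i) and the independence of blocks 5 and 6, the pieces are centered and uncorrelated.

The factor $\xi_j-\bar\xi_j$ vanishes outside the window. The probability that $X_j$ lies in a given cell and $Y_j$ lies in the window is $O(h_0M)$. Likewise, the integral of $D_j$ over a cell is $O(h_0)$. By Minkowski's inequality, every piece therefore has $L^2$ norm at most $h_0Me^{CL}$.

Summing over the $2/h_0$ cells gives
$$\operatorname{Var}(T^\circ)\le e^{CL}(n^{-1}+h_0M^2)\lesssim n^{C\kappa-1}\log n .$$
Since $2\alpha d/(2d+1)<1$, this is $o(b^{2\alpha})$ for small $\kappa$. For that fixed $\kappa$, we have $b^\alpha\asymp r_n$.

In both cases, $T=P(\mathcal E)(\tau^2+\theta)+O_p(r_n)$. Moreover, $\hat p=P(\mathcal E)+O_p(n^{-1/2})$ and $P(\mathcal E)\ge1/K$. Truncation cannot increase the error. Finally, $\Sigma_\tau$ and its Cholesky parameters are Lipschitz functions of $\theta$ on $|\theta|\le v_\tau-1/K$. □
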